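# A factor-2 heuristic for the metric k-sum traveling salesman problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-sum Traveling Salesman Problem asks for a tour minimizing the total cost of its $k$ most expensive edges. It is the bottleneck problem for $k=1$ and the classical problem for $k=n$. For symmetric costs obeying the triangle inequality, we give a deterministic polynomial-time algorithm with worst-case ratio 2 for every $k$. Unless P = NP, no smaller ratio is possible when $k\le n^{1-\gamma}$, for any fixed $\gamma>0$. The construction does not use Fleischner's theorem on squares of biconnected graphs, and it yields a weighted extension of that theorem. It also gives ratio $2\tau+\frac12$ for the classical problem under the $\tau$-relaxed triangle inequality, which improves the bounds $4\tau$ and $\frac34(\tau+\tau^2)$ for all $\tau>2$.

*Keywords:* traveling salesman, bottleneck, $k$-sum objective, square of a graph, approximation algorithm

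## 1. Introduction

Let $V$ be the vertex set of a complete undirected graph, with $n=|V|\ge3$ and nonnegative rational edge costs $c_e$. A *tour* is a hamiltonian cycle. For $1\le k\le n$, write $S_k(H)$ for the sum of the $k$ largest edge costs of a tour $H$. The *$k$-sum Traveling Salesman Problem* ($k$STSP) is

$$\Omega_k^*=\min\{S_k(H): H\text{ is a tour}\}.$$

Objectives of this form go back at least to Gupta and Punnen [13]. Under the name top-$k$ norms, they are basic to minimum-norm optimization [5, 6].

Under the triangle inequality, the two ends of the family are handled by unrelated methods. For $k=n$, Christofides [8] obtains ratio $3/2$ by shortcutting an Euler circuit, but a single shortcut may be very long. For $k=1$, Parker and Rardin [18] obtain the best possible ratio 2 from Fleischner's theorem [9] that the square of a biconnected graph is hamiltonian. Their analysis does not control how many edges are long. For general $k$ we know of no published treatment of the ratio. The best value we can extract from existing algorithms is $18/7$ (see Section 2).

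Our main result is that the factor 2 of Parker and Rardin can be achieved for every $k$ under the triangle inequality. The tour produced depends on $k$. The factor cannot be lowered for $k\le n^{1-\gamma}$ unless P = NP, so the approximability of the problem with $k$ in the input is settled.

The same construction applies to the classical problem when costs satisfy only $c_{uv}\le\tau(c_{ux}+c_{xv})$ for some $\tau\ge 1$. Here Bender and Chekuri [4] obtained ratio $4\tau$ from Fleischner's theorem, and Mömke [17] obtained $\frac34(\tau+\tau^2)$. We obtain $2\tau+\frac12$.

## 2. Truncated costs

Write $x^+=\max\{x,0\}$. The following identity is standard in $k$-sum optimization (see [5, 19]) and holds for arbitrary costs.

**Lemma 1.** *For every tour $H$ and every $\lambda\ge0$,*

$$S_k(H)\le k\lambda+\sum_{e\in H}(c_e-\lambda)^+,$$

*with equality when $\lambda$ is the $k$th largest edge cost of $H$.*

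**Proof.** Apply $c_e\le\lambda+(c_e-\lambda)^+$ to the $k$ most expensive edges. For the stated $\lambda$, these inequalities are equalities and all other terms vanish. □

The truncated costs $(c_e-\lambda)^+$ need not obey the triangle inequality, so Lemma 1 does not let us use a metric minisum heuristic as a subroutine. One must instead find a closed walk of small truncated cost that needs only short shortcuts.

To see what known methods give, write $\Omega_k^*=a+b$, where $a=k\lambda$ and $b$ is the truncated cost of an optimal tour.

- The tour in the cube of a minimum spanning tree [3] has value at most $3a+2b$.
- The closed walk of Lee, Kwak and An [16] visits each vertex at most twice. Shortcut as in An, Kleinberg and Shmoys [2], it gives $3a+\frac32b$.
- The method of Bender and Chekuri [4] gives $2a+4b$.

The better of the last two bounds is at most $\frac{18}{7}(a+b)$, whereas we need $2a+2b$. The method of [4] loses one factor 2 in finding a biconnected subgraph and another in turning it into a tour. We shall remove the second loss entirely.

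## 3. An algorithm

Throughout this section we are given *weights* $w_e\ge0$, *rebates* $d_e$, and a *toll* $\theta\in[0,\infty]$. We assume that

$$0\le d_e\le w_e,\qquad\text{and}\qquad w_e\le w_f\ \Longrightarrow\ d_e\le d_f. \tag{1}$$

No triangle inequality is needed until Section 4.

### 3.1. Orders of minimum weight

Consider a linear order on $V$, with first vertex $s$ and last vertex $t$. Every $v\ne s$ has a *left side* $v^L$, whose edges are those joining $v$ to earlier vertices. Every $v\ne t$ has a *right side* $v^R$, whose edges are those joining $v$ to later vertices. The *weight of the order* is the sum, over all $2n-2$ sides, of the least weight of an edge of that side. Let $\Lambda$ be the minimum weight of an order.

**Lemma 2.** *For every tour $H$, $\ \Lambda\le2\sum_{e\in H}w_e$.*

**Proof.** Order the vertices along $H$. Each side contains the edge to the neighboring vertex in the order, and each such edge is used for two sides. □

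We compute $\Lambda$ with the following theorem of Frank and Tardos [10]. Given a digraph with nonnegative arc costs and a root $\rho$, one can find in polynomial time a cheapest spanning subdigraph in which every other vertex has two internally disjoint paths to $\rho$, if one exists. Khuller and Raghavachari [15] used this theorem for undirected biconnectivity. The order constructed in the next proof is a directed $s$–$t$ numbering in the sense of Cheriyan and Reif [7]. We include the argument for completeness.

**Lemma 3.** *An order of weight $\Lambda$ can be found in polynomial time.*

**Proof.** It suffices to treat fixed ends $s,t$. Form a digraph on $V\cup\{\rho\}$ with an arc $(v,u)$ of cost $w_{vu}$ for every $v\notin\{s,t\}$ and $u\in V-v$. Add arcs $(s,t),(t,s),(s,\rho),(t,\rho)$ of cost zero. Let $\mu$ be the least edge weight at $s$ plus the least edge weight at $t$.

Given an order with ends $s,t$, take the four added arcs and, for each inner vertex, a cheapest arc in each direction. This is a feasible subdigraph, and its cost is the weight of the order minus $\mu$. Conversely, let $D$ be feasible. We construct an order in which each inner vertex has an earlier and a later out-neighbor in $D$. Its weight is at most the cost of $D$ plus $\mu$, which proves the lemma.

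Delete $\rho$ from $D$. By feasibility,

$(*)$ every nonempty $X\subseteq V-\{s,t\}$ has at least two out-neighbors in $V-X$.

We grow an initial segment $A$ of the order so that every vertex outside $A$ can reach $t$ in $D-A$. By $(*)$ we may start with $A=\{s\}$.

Suppose $A\ne V-t$. By $(*)$, some $v\notin A\cup\{t\}$ has an arc into $A$. For such a $v$, let $X(v)$ be the set of vertices of $D-A-v$ that cannot reach $t$ in that digraph. Choose $v$ with $|X(v)|$ least.

If $X(v)\neq\emptyset$, its out-neighbors lie in $A\cup\{v\}$, so by $(*)$ some $v'\in X(v)$ has an arc into $A$. Every path from $v'$ to $t$ in $D-A$ passes through $v$. Hence $v'$ lies neither on a path to $t$ that avoids $v$ nor on a simple path from $v$ to $t$ in $D-A$. This gives $X(v')\subseteq X(v)-v'$, a contradiction.

So $X(v)=\emptyset$, and we append $v$ to $A$. It has an earlier out-neighbor by its choice, and its path to $t$ supplies a later one. □

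### 3.2. Pairs and forks

Fix an order of weight $\Lambda$, and rank all edges by nondecreasing weight, breaking ties arbitrarily. An edge $uv$ with $u$ before $v$ belongs to the two sides $u^R$ and $v^L$. For each side $h$, let $e(h)$ be its edge of lowest rank. We say that $h$ *points to* the other side $\pi(h)$ containing $e(h)$. The rank of $e(\pi(h))$ is at most that of $e(h)$, so every cycle of pointers has length two.

We use the following terms.

- Two sides that point to each other form a *pair*.
- An unpaired side $g$ is a *feeder* of $\pi(g)$.
- An unpaired side with at least two feeders is a *fork*.
- The *first feeder* of a fork $h$ is the feeder $g$ for which $e(g)$ has lowest rank. We write $f(h)=e(g)$.

We now adjust the pointers.

**Algorithm PREPARE**

*Step 0: Listing.* List the unpaired sides so that each precedes the side it points to, whenever both are listed.

*Step 1: Pairing.* Take each $h$ in turn. If $h$ is currently a fork, and its first feeder $g$ has a feeder of its own, put $\pi(h)\leftarrow g$ and $e(h)\leftarrow e(g)$. □

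Pairs formed in Step 1 are *new*, and the others are *old*. From now on all terms refer to the final pointers. Let $F$ be the set of edges $e(h)$. Put $b_e=2w_e$ if $e$ is the edge of an old pair, and $b_e=w_e$ for the other edges of $F$.

**Lemma 4.** *After Algorithm* PREPARE:

(i) *the first feeder of every fork has no feeder;*

(ii) *each side $h$ of a new pair has a feeder $g$ with $w_{e(g)}\ge w_{e(h)}$;*

(iii) $\sum_{e\in F}b_e\le\Lambda$.

**Proof.** No side ever gains a feeder. A feeder $g$ of $h$ can be lost only at the turn of $g$ or of $h$. So the feeders of a listed side are final once its turn is over.

A side that ends as a fork was left unchanged at its turn, when it had the same feeders. This gives (i).

Suppose $h$ is paired with its first feeder $g$ in Step 1. Then $h$ keeps another feeder, whose edge has higher rank than $e(g)$. Also $g$ keeps a feeder $g'$. Both $g'$ and $g$ have their original pointers, so $w_{e(g')}\ge w_{e(g)}$. This gives (ii).

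Every edge of $F$ was originally chosen by some side, and the edge of an old pair was chosen by two. This gives (iii). □

Each edge of $F$ is either the edge of a pair or equals $e(h)$ for exactly one unpaired side $h$. In the second case we call it a *left edge* or a *right edge*, according to whether $h$ is a left or a right side.

### 3.3. Tours from Euler circuits

As in the proofs of Fleischner's theorem by Georgakopoulos [11] and Alstrup et al. [1], we obtain a tour by shortcutting an Euler circuit in which some edges are doubled. We keep track of the shortcuts by representing each vertex $v$ by two nodes. The *city* $v$ is where the tour stops, and the *junction* $v^\circ$ is where it passes without stopping.

A *layout* is a multigraph on these $2n$ nodes such that each city has degree two, each junction has even degree, and the graph is connected apart from isolated junctions. An edge $vv^\circ$ is *null*. An edge from $u$ or $u^\circ$ to $v$ or $v^\circ$, where $u\ne v$, is a *copy* of $e=uv$. Edges are charged as follows.

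| Edge | Ends | Charge |
|---|---|---|
| null | a city and its own junction | $0$ |
| ordinary copy | a city and a junction | $w_e$ |
| direct copy | two cities | $w_e-d_e$ |
| tolled copy | two junctions | $w_e+\theta$ |

The charge of a layout is the sum of the charges of its edges. An Euler circuit of a layout meets each city exactly once, and so defines a tour.

Call a fork $h$ *light* if $w_{f(h)}\le\theta$, and *heavy* otherwise. Put

$$\alpha(h)=\min\{w_{f(h)},\theta\},\qquad \beta(h)=\min\{d_{f(h)},\theta\}.$$

We shall build a layout that overspends by at most $\alpha(h)$ at each right fork and saves at least $\beta(h)$ at each left fork. Reversing the order exchanges the two roles.

For $v\ne s$, let $p(v)$ be the other end of $e(v^L)$. Give each $v\ne t$ a type and an *outlet* $o(v)$, which is a later vertex.

- **Type I:** $v^R$ is paired or is a light fork. The outlet is the other end of $e(v^R)$ in the first case, and of $f(v^R)$ in the second.
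- **Type II:** $v^R$ is unpaired and has at most one feeder. The outlet is the other end of $e(v^R)$.
- **Type III:** $v^R$ is a heavy fork. The outlet is the other end of $e(v^R)$.

By Lemma 4(i),

$$\text{if $v$ has type I and $u=o(v)$, then $p(u)=v$ and $u^L$ is not a fork.}\tag{2}$$

The next algorithm starts from the spanning tree given by $p$ and corrects parities along a second spanning tree, as in Jaeger [14]. The savings come from the way the second tree is rerouted in Step 1.

**Algorithm SWEEP**

*Step 0: Initialization.* Give each city $v\ne s$ the *first edge* $v\,p(v)^\circ$, and give $s$ a null first edge. Give every city a null *second edge*. Let $R$ be the tree on $V$, directed toward $t$, with arcs $(v,o(v))$.

*Step 1: Selection.* Take in turn each $u$ such that $u^L$ is a fork none of whose feeders is a light fork. Choose a feeder $y^R$ of $u^L$ such that $y$ is not on the current path in $R$ from $p(u)$ to $t$. Call $y$ *selected*, and replace the arc $(y,u)$ of $R$ by $(y,p(u))$.

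*Step 2: Parity.* Find a set of arcs of $R$ whose odd-degree vertices are exactly those $v$ for which $v^\circ$ has odd degree. Call the tails of these arcs *active*. For each active $v$, with $u=o(v)$, proceed as follows.

- (a) If $v$ has type I, or is unselected of type II, replace its second edge by $vu^\circ$.
- (b) If $v$ is unselected of type III, add the tolled edge $v^\circ u^\circ$.
- (c) If $v$ is selected of type II, replace the second edge of $v$ and the first edge of $u$ by one direct edge $vu$, which serves as both.
- (d) If $v$ is selected of type III, replace the first edge of $u$ by $uv^\circ$.

*Step 3: Removal of copies.* For an active $v$ of type I with outlet $u$, the edges $vu^\circ$ and $uv^\circ$ form the *crossing* $(v,u)$. To *uncross* it is to replace them by the null edges $vv^\circ$ and $uu^\circ$, respectively. Uncross every crossing $(v,u)$ for which $u$ is also the outlet of an active vertex of type II or III.

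*Step 4: Merging.* While the two edges of some crossing lie in different components, uncross it. □

**Lemma 5.** *Algorithm* SWEEP *constructs a layout in polynomial time.*

**Proof.** *The steps can be carried out.* When $u$ is treated in Step 1, each feeder $y^R$ of $u^L$ belongs to a vertex $y$ of type II or III with outlet $u$. Its arc is still $(y,u)$, since that arc can change only when $u$ is treated. There are at least two such vertices $y$. The path from $p(u)$ to $t$ enters $u$ at most once, so it contains at most one of them. Hence $y$ can be chosen. Since $p(u)$ is not in the subtree of $y$, the graph $R$ remains a spanning tree directed toward $t$.

After Step 0 the number of junctions of odd degree is even. In a tree, every even set of vertices is the set of odd-degree vertices of some edge set. So the arcs required in Step 2 exist.

The operations of Step 2 alter distinct edges, because each $u$ is the outlet of at most one selected vertex. They keep all cities at degree two. The operation for $v$ changes parity at exactly the two junctions corresponding to the ends of its arc in $R$. These are $v^\circ,u^\circ$ in (a) and (b), and $v^\circ,p(u)^\circ$ in (c) and (d). Thus all degrees are even after Step 2.

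By (2), the outlet of a type I vertex keeps its original first edge in Step 2. So both edges of each crossing are present. Distinct crossings have no common edge, and uncrossing preserves all degrees.

*Connectivity.* Consider the graph after Step 3. Call two nodes *linked* if they become connected when, in addition, the four nodes of each remaining crossing are joined together. We show by induction along the order that the city $v$ is linked to $s$, and that $v^\circ$ is linked to $s$ unless it is isolated. This holds for $s$, whose first edge is null.

Let $v\ne s$, and suppose that its first edge is null. By Step 3, $v$ is then the outlet both of a type I vertex and of an active vertex $y$ of type II or III. By (2), $y$ is unselected. So $v^\circ$ is adjacent to $y$ or $y^\circ$, and both $v^\circ$ and $v$ are linked to $s$.

Otherwise the first edge joins $v$ to a node of an earlier vertex, so $v$ is linked to $s$. If the second edge of $v$ is null or belongs to a crossing, then $v^\circ$ is linked to $v$.

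In the remaining case, $v$ is active of type II and has no null edge. An edge from $v^\circ$ to a node of a later vertex $u$ must then be the original first edge of $u$. In that case $u^L$ is a feeder of $v^R$, so there is at most one such edge. Since $v^\circ$ has even degree, it is either isolated or adjacent to a node of an earlier vertex. This completes the induction.

A graph with all degrees even has no bridge. Hence each uncrossing in Step 4 merges two components and separates no nodes. At termination, the four nodes of each crossing that survived Step 3 lie in one component. So linked nodes are connected, and the result is a layout. All steps clearly take polynomial time. □

**Lemma 6.** *The layout constructed by Algorithm* SWEEP *has charge at most*

$$\Lambda+\sum_{\text{right forks }h}\alpha(h)-\sum_{\text{left forks }h}\beta(h).$$

**Proof.** Every non-null edge of the layout is a copy of an edge of $F$. There are three cases.

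- The edge of a pair has only ordinary copies. It has two if it carries a crossing in the final layout, and at most one otherwise.
- A left edge has only ordinary copies. It has at most one, unless it is $f(h)$ for a light right fork $h$. In that case it may have a second, of charge $w_{f(h)}=\alpha(h)$.
- A right edge $e=e(y^R)$ has one copy if $y$ is active of type II or III, and none otherwise.

Give the right edge $e=e(y^R)$ an *allowance* of $w_e+\theta=w_e+\alpha(y^R)$ if $y$ has type III, and of $w_e$ otherwise. Its *saving* $\sigma_e$ is the allowance minus the charge of its copy, if any. Then $\sigma_e\ge0$, and $\sigma_e\geq w_e$ when there is no copy.

Let $N$ be the set of edges of new pairs that carry a crossing in the final layout. The charge of the layout is at most

$$\sum_{e\in F}b_e+\sum_{\text{right forks }h}\alpha(h)+\sum_{e\in N}w_e-\sum_{\text{right edges }e}\sigma_e. \tag{3}$$

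Each right edge is the edge of a feeder of exactly one left side. We group the savings by that side.

First let $vu\in N$, with $v$ before $u$. Its crossing survived Step 3, so the edges of the feeders of $u^L$ have no copies. By Lemma 4(ii), one of them saves at least $w_{vu}$.

Next let $h=u^L$ be a fork. By (1), the edge $e$ of any feeder of $h$ satisfies

$$w_e\ge d_e\ge d_{f(h)}\ge\beta(h).$$

If some feeder is a light fork, its edge has no copy and saves at least $\beta(h)$. Otherwise a feeder $y^R$ was selected in Step 1. Its edge $e$ saves at least $w_e$ if $y$ is inactive. It saves $d_e$ in case (c), and $\theta$ in case (d). Each of these amounts is at least $\beta(h)$.

No side is both paired and a fork, so no saving has been counted twice. Hence

$$\sum_e\sigma_e\ge\sum_{e\in N}w_e+\sum_{\text{left forks }h}\beta(h).$$

Substitute this into (3) and apply Lemma 4(iii). □

### 3.4. The algorithm

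**Algorithm TOUR** $(w,d,\theta)$

*Step 1: Order.* Find an order of minimum weight and apply Algorithm PREPARE.

*Step 2: Two sweeps.* Apply Algorithm SWEEP to this order and to its reverse, using the same prepared pointers.

*Step 3: Tour.* Take the layout of smaller charge, and list the cities along one of its Euler circuits. □

**Lemma 7.** *Algorithm* TOUR *runs in polynomial time, and its layout has charge at most*

$$\Lambda+\frac12\sum_{\text{forks }h}\big(\alpha(h)-\beta(h)\big).$$

**Proof.** Lemmas 3 and 5 give the running time. Reversal exchanges left and right sides. It preserves pairs, feeders, forks and the conclusions of Lemma 4. Average the two bounds of Lemma 6. □

For ($k$STSP) we choose the parameters so that $\alpha=\beta$.

**Algorithm KS** (*costs $c$, integer $k$*)

*Step 1: Candidates.* For each $\lambda$ that occurs as an edge cost, let $H_\lambda$ be the output of Algorithm TOUR with

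$$w_e=(c_e-\lambda)^+,\qquad d_e=\min\{w_e,\lambda\},\qquad\theta=\lambda. \tag{4}$$

*Step 2: Choice.* Return a candidate minimizing $S_k$, and denote its value by $\Omega_{KS}$. □

The parameters (4) satisfy (1). There are at most $\binom n2$ candidates, so Algorithm KS is deterministic and polynomial.

## 4. Performance bounds for metric costs

**Theorem 1.** *Let $c$ satisfy the triangle inequality and let $\lambda\ge0$. With parameters* (4), *Algorithm* TOUR *returns a tour $H_\lambda$ such that, for every tour $H$,*

$$\sum_{e\in H_\lambda}(c_e-2\lambda)^+\ \le\ \Lambda\ \le\ 2\sum_{e\in H}(c_e-\lambda)^+.$$

**Proof.** The second inequality is Lemma 2. For every fork,

$$\alpha(h)=\beta(h)=\min\{w_{f(h)},\lambda\}.$$

So by Lemma 7 the layout has charge at most $\Lambda$.

Cut its Euler circuit at the cities. Each piece corresponds to an edge $uv$ of $H_\lambda$. It suffices to show that the piece has charge at least $(c_{uv}-2\lambda)^+$.

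If the piece is a direct edge, its charge is

$$w_{uv}-\min\{w_{uv},\lambda\}=(c_{uv}-2\lambda)^+.$$

Otherwise it consists of two edges that are ordinary or null, with $i\ge0$ tolled edges between them. Its non-null edges are copies of the edges of a walk $W$ from $u$ to $v$, and $W$ has at most $i+2$ edges. By the triangle inequality,

$$c_{uv}-2\lambda\le\sum_{e\in W}(w_e+\lambda)-2\lambda\le\sum_{e\in W}w_e+i\lambda.$$

The last expression is nonnegative and equals the charge of the piece. □

Fleischner's theorem is a special case. Let $c$ be the distance function of a biconnected graph and take $\lambda=1$. With each edge directed both ways, the graph satisfies $(*)$ for any two vertices $s,t$. The proof of Lemma 3 then gives $\Lambda=0$, so every edge of $H_1$ has cost at most 2.

**Theorem 2.** *If $c$ satisfies the triangle inequality, then $\Omega_{KS}\le2\,\Omega_k^*$ for every $1\le k\le n$.*

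**Proof.** Let $H^*$ be an optimal tour and $\lambda$ its $k$th largest edge cost. Apply Lemma 1 at $2\lambda$, then Theorem 1, and then the equality case of Lemma 1:

$$\Omega_{KS}\le S_k(H_\lambda)\le2k\lambda+\sum_{e\in H_\lambda}(c_e-2\lambda)^+\le2\Big(k\lambda+\sum_{e\in H^*}(c_e-\lambda)^+\Big)=2\,\Omega_k^*.\qquad\square$$

For $k=n$, smaller ratios are available [8]. Over a wide range of $k$ they are not, as a padded form of the reduction in [18] shows.

**Theorem 3.** *Fix $\gamma>0$ and a polynomial-time computable integer function $k(n)$ with $1\le k(n)\le n^{1-\gamma}$. Unless* P = NP, *no polynomial-time algorithm has ratio less than $2$ for* ($k$STSP) *with $k=k(n)$, even when all costs are $1$ or $2$.*

**Proof.** We reduce from the NP-complete problem [12] of deciding whether a graph $G$ on $m\ge2$ vertices has a hamiltonian path. Let $q=(m+1)^{\lceil1/\gamma\rceil}$. Take $q$ disjoint copies of $G$ and $q$ extra vertices. Give cost 1 to the edges of the copies and to all edges between an extra vertex and a copy. Give cost 2 to all other edges. These costs satisfy the triangle inequality. Since $n=q(m+1)$ and $n^\gamma\ge m+1$, we have $k\le q$.

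If $G$ has a hamiltonian path, we can alternate copies of it with the extra vertices. This tour uses only edges of cost 1, so $\Omega_k^*=k$.

Suppose $G$ has no hamiltonian path, and consider a tour with $j$ edges of cost 2. Deleting these edges and the extra vertices leaves at most $q+j$ paths, each lying in one copy of $G$. Every copy contains at least two of these paths. Hence $j\ge q\ge k$, and $\Omega_k^*=2k$.

An algorithm with ratio less than 2 would distinguish the two cases. □

## 5. Performance bounds under a relaxed triangle inequality

Let $\tau\ge1$. Costs satisfy the *$\tau$-relaxed triangle inequality* if $c_{uv}\le\tau(c_{ux}+c_{xv})$ for all distinct $u,x,v$. A shortcut over three edges may now lose a factor $\tau^2$, so we exclude tolled edges.

**Theorem 4.** *Let $c$ satisfy the $\tau$-relaxed triangle inequality. With $w=\tau c$, $d=(\tau-1)c$ and $\theta=\infty$, Algorithm* TOUR *returns a tour of total cost at most $\left(2\tau+\frac12\right)\Omega_n^*$.*

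**Proof.** Condition (1) holds. All forks are light, so the layout has no tolled edge. Thus a piece of the Euler circuit between consecutive cities $u,v$ is either a direct edge or passes through one junction $x^\circ$.

A direct edge has charge $c_{uv}$. A piece through $x^\circ$ has charge $\tau c_{uv}$ if $x\in\{u,v\}$, and $\tau(c_{ux}+c_{xv})$ otherwise. In every case the charge is at least $c_{uv}$. So the cost of the tour is at most the charge of the layout.

For a fork $h$ we have $\alpha(h)-\beta(h)=w_{f(h)}/\tau$. Since $h$ has at least two feeders, $w_{f(h)}$ is at most half the total weight of their edges. Distinct feeders have distinct edges in $F$, so Lemma 4(iii) gives

$$\sum_{\text{forks }h}\big(\alpha(h)-\beta(h)\big)\le\frac{\Lambda}{2\tau}.$$

By Lemmas 7 and 2, the tour costs at most

$$\Big(1+\frac1{4\tau}\Big)\Lambda\le\Big(1+\frac1{4\tau}\Big)\,2\tau\,\Omega_n^*=\Big(2\tau+\frac12\Big)\Omega_n^*.\qquad\square$$

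**Corollary.** *Let $c$ satisfy the triangle inequality, and fix an integer $p\ge1$. One can find in polynomial time a tour for which the $\ell_p$ norm of the edge costs is within a factor $\left(2^p+\frac12\right)^{1/p}$ of the minimum.*

**Proof.** By convexity, the costs $c_e^p$ satisfy the $2^{p-1}$-relaxed triangle inequality. Apply Theorem 4 and take $p$th roots. □

This factor is below $2.13$ for $p=2$ and below $2.05$ for $p=3$, and it tends to 2. We have not obtained the exact factor 2 for these norms, or for all monotone symmetric norms of the edge costs. By Theorem 3, no smaller factor can hold for all such norms unless P = NP.
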